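# Sharp Limits for Unions of Orthonormal Sparsifying Transforms on Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract** The OCTOBOS model of Wen, Ravishankar and Bresler codes a signal with $s$ coefficients in the best of $K$ square transforms. An optimal union is never worse than a single transform. We determine how much better it can be for centered Gaussian data. For every dimension and covariance, no union of $K\ge2$ orthonormal transforms has a smaller expected sparsification error than the Karhunen–Loève transform (KLT) with $\sqrt{2\rho s\log K}+O(\log K)$ additional coefficients. Here $\rho\approx0.271$ is an explicit constant. In the worst case, the order of this bound is optimal for all $s$ and $K$, and its leading constant is optimal when $1\ll\log K\ll s$. In dimension $n\to\infty$, with $\log K=o(n)$, we also find the optimal gain for each covariance, up to $o(\sqrt{n\log K})$ coefficients. This covers fixed $K$. The nonasymptotic bound extends to centered Gaussian mixtures, with one KLT per component. A weaker bound holds for the regularized OCTOBOS objective with arbitrary nonsingular transforms.

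**Keywords** Sparsifying transform learning · Union of transforms · Lower bounds · Karhunen–Loève transform · Gaussian mixture models · Nonlinear approximation

## 1 Introduction

Many methods for compressing and restoring images apply a linear transform to each patch and keep the largest coefficients. The transform can be learned from data (Ravishankar and Bresler 2013). A more flexible scheme learns several transforms and lets each patch choose among them.

The choice has a price: coding with $K$ transforms takes about $K$ times as long as coding with one. In this work, we ask how much accuracy the choice can buy, regardless of how the transforms are learned.

### 1.1 Unions of Transforms and Gaussian Models

Wen et al. (2015) developed the union of transforms model under the name OCTOBOS. Their Proposition 4 shows that the optimal objective of a union is at most that of a single transform, but it does not quantify the difference. In their experiments, with dimension $n=64$ and sparsity $s=11$, the average normalized sparsification error on the training patches drops from 7.5% for the KLT to 1.6% for sixteen learned transforms.

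Wen et al. also distinguish OCTOBOS from Gaussian mixture models (Zoran and Weiss 2011; Yu et al. 2012). A mixture model assigns to each class the eigenvectors of its covariance, whereas OCTOBOS optimizes its transforms directly for sparsity.

These observations suggest two sources of gain. A union can adapt to distinct classes of signals. It can also exploit chance, since even within one Gaussian class, some transform will happen to suit a given sample unusually well. The second effect is our subject.

### 1.2 Our Contributions

#### 1.2.1 The Value of a Union

We measure the value of $K$ transforms by the number of additional coefficients that the KLT needs to match the best possible union. All errors are expectations over the source. The lower bounds therefore apply to the test error of any learning algorithm, with any amount of training data.

#### 1.2.2 Highlights

The source is centered Gaussian throughout, and the transforms in (i)–(iii) are orthonormal.

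(i) The value of $K\ge 2$ transforms is at most $\sqrt{2\rho s\log K}+C\log K$, whatever the dimension and covariance. The same bound compares any union with the class-wise KLTs of a centered Gaussian mixture.

(ii) The worst-case value has order $\sqrt{s\log K}+\log K$ for all $s\ge1$ and $K\ge2$. The constant $\sqrt{2\rho}$ is attained when $1\ll\log K\ll s$.

(iii) If $n\to\infty$ and $\log K=o(n)$, the value is $m_K\sqrt{V_s}+o(m_K\sqrt n)$. Here $m_K$ is the expected maximum of $K$ independent standard normal variables, and $V_s$ is an explicit function of the spectrum. The covariance may be arbitrarily ill-conditioned.

(iv) We prove an approximate converse to Proposition 4 of Wen et al. for their regularized objective, with any regularization weight.

#### 1.2.3 Related Work

The closest work concerns $K=1$. Mallat and Zeitouni (2011) conjectured that the KLT is the best orthonormal basis for $s$-term approximation of a Gaussian vector, and proved this for $s=1$. Litvak and Tikhomirov (2018) proved it up to a universal factor in the error. Gao et al. (2026) obtained a factor $1+O(s^{-1/2})$ for the retained energy, by a threshold relaxation that we also use. Sezer et al. (2015) showed that the KLT is optimal for Gaussian data when sparsity is penalized rather than constrained.

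These results compare the mean errors of fixed bases. A union selects its basis after seeing the signal, so its error depends on lower tails and on the dependence between the bases. These are the quantities that we control. We neither assume nor settle the Mallat–Zeitouni conjecture.

Our proofs borrow several tools. They include a compression inequality for concave matrix functions (see Bourin 2004), decorrelation by conditioning (Montanari 2008; Raghavendra and Tan 2012), and the use of Stein's method to prove asymptotic independence (see Pimentel 2022). The construction is a random coding argument.

#### 1.2.4 Organization

Section 2 formulates the problem, and Sect. 3 describes an asymptotically optimal union. Section 4 states and proves the results. Section 5 concludes. Auxiliary estimates and quoted theorems are collected in the Appendix.

## 2 Model and Problem Formulation

### 2.1 The Union of Transforms Model

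Let $H_s$ retain the $s$ entries of largest magnitude of a vector, and write $\sigma_s(x)=\|x-H_s(x)\|_2^2$. This is zero when $s\ge n$. Let $y\sim\mathcal N(0,\Sigma)$ in $\mathbb R^n$, with $\Sigma$ positive definite. For $1\le s<n$, define

$$D_K(s)=\inf_{W_1,\dots,W_K}\ \mathbb E\min_{k}\sigma_s(W_ky)\quad\text{s.t. } W_k^TW_k=I\ \ \forall k. \tag{P1}$$

Up to a common scale, these are the unit-conditioned transforms of Wen et al. For them, the sparsification error equals the reconstruction error.

We work in the eigenbasis of $\Sigma$. Thus $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and $y_j=\sqrt{\lambda_j}\,z_j$, where $z$ is a standard Gaussian vector. The KLT has error $D(s)=\mathbb E\sigma_s(y)$. The *value* of $K$ transforms is

$$\Delta_K(s;\Sigma)=\min\{\Delta\in\{0,1,2,\dots\}:\ D(s+\Delta)\le D_K(s)\}. \tag{1}$$

Logarithms are natural. The letters $c,C$ denote positive constants that may change from line to line.

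### 2.2 The Thresholding Interpretation

Put $f(u)=\min(u^2,1)$, $F(x)=\sum_jf(x_j)$, and $N_x(u)=\#\{j:x_j^2>u\}$. Then $\sigma_s(x)=\int_0^\infty(N_x(u)-s)_+\,du$ and $F(x)=\int_0^1N_x(u)\,du$. Hence

$$\sigma_s(x)=F(x)-s+\operatorname{gap}_s(x), \tag{2}$$

where

$$\operatorname{gap}_s(x)=\int_0^1(s-N_x(u))_+\,du+\int_1^\infty(N_x(u)-s)_+\,du\ \ge0 .$$

For a standard normal scalar $\xi$, define

$$p(\lambda)=\mathbb P(\lambda\xi^2>1),\qquad \psi(\lambda)=\mathbb Ef(\sqrt\lambda\,\xi),\qquad q(\lambda)=\lambda\psi'(\lambda).$$

The functions $p$ and $\psi$ increase from 0 to 1 and have bounded second derivatives. We have $\psi'(\lambda)=G(1/\lambda)$, where $G$ is the $\chi^2_3$ distribution function. Thus $\psi'\le1$, $\psi''<0$ on $(0,\infty)$, and $0\le q\le\psi\le1$.

Removing from $f(\sqrt\lambda\,\xi)$ its projection onto the span of $1$ and $\xi^2$ leaves

$$t_\lambda(\xi)=f(\sqrt\lambda\,\xi)-\psi(\lambda)-q(\lambda)(\xi^2-1),\qquad v(\lambda)=\mathbb E\,t_\lambda(\xi)^2\le\tfrac14 . \tag{3}$$

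The maps $q$, $v$ and $\lambda\mapsto t_\lambda\in L^2$ are continuous on $[0,\infty]$ and vanish at both ends. Set

$$\rho=\sup_{\lambda>0}v(\lambda)/p(\lambda).$$

Lemma 8 shows that $\rho$ is finite. Numerically, $\rho\approx0.271$, with the maximum near $p(\lambda)=0.24$. The proofs do not use these numerical values.

Finally, define the threshold $\theta_s$ and the variance $V_s$ by

$$\sum_jp(\lambda_j/\theta_s)=s,\qquad V_s=\sum_jv(\lambda_j/\theta_s)\le\rho s. \tag{4}$$

On average, exactly $s$ squared KLT coefficients exceed $\theta_s$.

### 2.3 The Regularized Formulation

Wen et al. allow nonorthogonal transforms and use the regularizer $Q(W)=\|W\|_F^2-\log|\det W|$, whose minimum is $Q_0=\frac n2(1+\log2)$. We write $\nu>0$ for their weight $\lambda_0$. After subtracting its trivial lower bound, the population version of their learning problem is

$$J_K(s)=\inf_{W_1,\dots,W_K}\mathbb E\min_k\Big\{\sigma_s(W_ky)+\nu\,(Q(W_k)-Q_0)\|y\|_2^2\Big\}. \tag{P2}$$

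The infimum is over nonsingular matrices. The population version of their Proposition 4 is $J_K(s)\le J_1(s)$.

## 3 A Union Built from the KLT

The following construction uses only $\Sigma$, $s$, and a cutoff $\Lambda>0$.

1. Apply the KLT and compute $\theta_s$.
2. Divide $(0,\Lambda]$ into $\lceil n^{1/3}\rceil$ intervals of equal length. Group together the indices $j$ for which $\lambda_j/\theta_s$ lies in the same interval.
3. For each $k\le K$, let $W_k$ act on each group by an independent Haar orthogonal matrix, and as the identity on the remaining coordinates.

Rotating within a group hardly changes the mean error. However, it redraws the fluctuation of the error, apart from the part determined by the energy of the group. This is why the quadratic term is removed in (3).

## 4 Performance Analysis

### 4.1 Main Results

The first result is nonasymptotic and independent of the dimension.

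**Theorem 1** *There is an absolute constant $C$ such that, for all $1\le s<n$, all positive definite $\Sigma$, and all $K\ge2$,*

$$\Delta_K(s;\Sigma)\le\sqrt{2\rho s\log K}+C\log K. \tag{5}$$

Let $m_K$ be the expected maximum of $K$ independent standard normal variables. It has order $\sqrt{\log K}$ for $K\ge2$, and $m_K\sim\sqrt{2\log K}$ as $K\to\infty$.

**Theorem 2** *Let $n\to\infty$. Let the positive definite matrix $\Sigma$ and the integers $1\le s<n$ and $K\ge2$ depend arbitrarily on $n$, subject to $\log K=o(n)$. Then*

$$\frac{D(s)-D_K(s)}{\theta_s}=m_K\sqrt{V_s}+o(m_K\sqrt n), \tag{6}$$

$$\Delta_K(s;\Sigma)=m_K\sqrt{V_s}+o(m_K\sqrt n). \tag{7}$$

Theorem 2 gives the exact leading term whenever $V_s$ has order $n$. One example is white noise with $s$ a fixed fraction of $n$. To indicate the scale, for $s=11$ the quantity $m_K\sqrt{\rho s}$ is about $1.0$, $1.8$, $2.5$ and $3.1$ for $K=2,4,8,16$. These figures omit the error term and are not guarantees at $n=64$.

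**Corollary 1** *Let $\Delta_K^*(s)$ be the supremum of $\Delta_K(s;\Sigma)$ over all dimensions and covariances. For all $s\ge1$ and $K\ge2$, it lies between two absolute constant multiples of $\sqrt{s\log K}+\log K$. If $K\to\infty$ and $\log K=o(s)$, then $\Delta_K^*(s)\sim\sqrt{2\rho s\log K}$.*

**Corollary 2** *Suppose that a signal is drawn from one of $M$ classes. Within class $i$, let it be an $\mathcal N(0,\Sigma_i)$ vector, with $\Sigma_i$ positive definite, times an independent square-integrable scalar. Let $\Delta$ be an integer at least as large as the right side of (5). Then the union of the $M$ class-wise KLTs at sparsity $s+\Delta$ has expected error at most that of every union of $K\ge2$ orthonormal transforms at sparsity $s$.*

The last result allows arbitrary conditioning. We do not claim that it is sharp.

**Theorem 3** *There is an absolute constant $C_0$ with the following property. Let $\nu>0$, $0<\eta<1$, and $r=\log(K/\eta)$. For every positive definite $\Sigma$ and every integer $\Delta\ge\sqrt{nr/2}+32r+C_0$,*

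$$J_K(s)\ge\Big(1-\eta-\frac{\|\Sigma\|_F}{\sqrt2\,\operatorname{tr}\Sigma}\Big)J_1(s+\Delta).$$

The factor is close to 1 when $\eta$ is small and the effective rank $(\operatorname{tr}\Sigma)^2/\|\Sigma\|_F^2$ is large.

### 4.2 Proofs

The argument has five steps.

(i) Correlations cannot increase $\mathbb Ee^{-\beta F}$ for small $\beta>0$, when the eigenvalues are fixed.

(ii) For the KLT at the right threshold, the mean gap in (2) is bounded.

(iii) For fixed $K$, a transform whose mean cost is far from optimal is almost never useful.

(iv) The gains of the other transforms are asymptotically dominated by Gaussian variables with nonnegative correlations.

(v) The construction of Sect. 3 makes these gains asymptotically independent.

We may rescale $\Sigma$ freely. For the scaling in use, write

$$L=\sum_j\psi(\lambda_j),\qquad P=\sum_jp(\lambda_j),\qquad V=\sum_jv(\lambda_j).$$

If $\theta_m=1$, then $P=m$ and $V=V_m$. For orthogonal $W$, define

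$$h=L+\sum_jq(\lambda_j)(z_j^2-1),\qquad Z_W=h-F(Wy).$$

The variable $h$ has mean $L$ and does not depend on $W$. Therefore (2) gives

$$\mathbb E\min_k\sigma_s(W_ky)\ge L-s-\mathbb E\max_kZ_{W_k}. \tag{8}$$

#### 4.2.1 Proof of Theorem 1

**Proposition 1** *Let $x\sim\mathcal N(0,\Gamma)$, where $\Gamma$ has eigenvalues $\lambda_1,\dots,\lambda_n>0$. For $0<\beta\le1/32$,*

$$\mathbb Ee^{-\beta F(x)}\le\prod_j\mathbb Ee^{-\beta f(\sqrt{\lambda_j}\,\xi)}.$$

*Proof* Put $\varphi=e^{-\beta f}$ and $\omega(\lambda)=(\mathbb E\varphi(\sqrt\lambda\,\xi))^{-2}$. The right side is $\det\omega(\Gamma)^{-1/2}$. We use induction on $n$, the case $n=1$ being an equality. Write

$$\Gamma=\begin{pmatrix}a&b^T\\ b&\Gamma_2\end{pmatrix},\qquad d=\frac{\omega(a)-1}{a}.$$

By Lemma 7, $\omega$ is increasing and concave, and $0<d\le2\beta$.

We first replace $\varphi(x_1)$ by $e^{-dx_1^2/2}$. By the choice of $d$, the difference $\varphi(x_1)-e^{-dx_1^2/2}$ has mean zero. It is nonpositive for $|x_1|\le u_0=\sqrt{2\beta/d}$ and nonnegative elsewhere.

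The function $\prod_{j>1}\varphi(x_j)$ is a mixture of indicators of symmetric boxes, possibly unbounded. By Anderson's inequality, its conditional mean $\Psi(x_1)$ is nonincreasing in $|x_1|$. Thus

$$(\varphi(x_1)-e^{-dx_1^2/2})(\Psi(x_1)-\Psi(u_0))\le0 .$$

Taking expectations gives

$$\mathbb E\prod_j\varphi(x_j)\le\mathbb E\,e^{-dx_1^2/2}\prod_{j>1}\varphi(x_j).$$

The Gaussian weight has mean $(1+da)^{-1/2}$. Under this weight, $(x_j)_{j>1}$ is centered Gaussian with covariance $\tilde\Gamma=\Gamma_2-d\,bb^T/(1+da)$. By induction, it suffices to prove

$$(1+da)\det\omega(\tilde\Gamma)\ge\det\omega(\Gamma). \tag{9}$$

Let $w_i$ be the squared first entry of the $i$th unit eigenvector of $\Gamma$. Then $\sum w_i=1$ and $\sum w_i\lambda_i=a$. For $u$ outside the spectrum,

$$(1+da)\det(\tilde\Gamma-uI)=\det(\Gamma-uI)\sum_i\frac{w_i(1+d\lambda_i)}{\lambda_i-u}. \tag{10}$$

Indeed, both sides equal $d\det(\Gamma-uI+(u+1/d)e_1e_1^T)$, by the Schur complement formula and the matrix determinant lemma respectively.

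Choose a unit vector $g$ whose squared coordinates in the eigenbasis are $w_i(1+d\lambda_i)/(1+da)$. For an invertible symmetric matrix $M$, its compression $M_\perp$ to $g^\perp$ satisfies $\det M_\perp=\det M\cdot g^TM^{-1}g$. So (10) says that $\tilde\Gamma$ and $\Gamma_\perp$ have the same eigenvalues.

Jensen's inequality gives $\omega(e^T\Gamma e)\ge e^T\omega(\Gamma)e$ for every unit vector $e$. Since $\omega$ is increasing, the min–max principle shows that each eigenvalue of $\omega(\Gamma_\perp)$ is at least the corresponding eigenvalue of $\omega(\Gamma)_\perp$. Consequently,

$$(1+da)\det\omega(\tilde\Gamma)\ge\det\omega(\Gamma)\sum_iw_i\frac{1+d\lambda_i}{\omega(\lambda_i)}.$$

By Lemma 7, the last sum is at least $\sum_iw_i(1+\eta(\lambda_i-a))=1$. This proves (9). □

**Lemma 1** *For every orthogonal $W$ and $0<\beta\le1/32$,*

$$\log\mathbb Ee^{\beta Z_W}\le\beta^2V/2+C\beta^3P. \tag{11}$$

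*Consequently, for any $K$ orthogonal matrices,*

$$\mathbb E\max_kZ_{W_k}\le\frac{\log K}\beta+\frac{\beta V}2+C\beta^2P. \tag{12}$$

*Proof* Under the weight $e^{\beta h}$, the vector $y$ has independent centered Gaussian coordinates with variances $\lambda_j/(1-2\beta q(\lambda_j))$. Proposition 1, applied under this law, gives $\mathbb Ee^{\beta Z_W}\le\mathbb Ee^{\beta Z_I}$. Now $Z_I=-\sum_jt_{\lambda_j}(z_j)$, so Lemma 8 gives (11). Inequality (12) follows from Jensen's inequality and $e^{\beta\max_k Z_{W_k}}\le\sum_ke^{\beta Z_{W_k}}$. □

**Lemma 2** *If $\theta_m=1$ for an integer $1\le m<n$, then $L-m\le D(m)\le L-m+C_0$, where $C_0$ is absolute.*

*Proof* We must bound $\mathbb E\operatorname{gap}_m(y)$. Write $N=N_y$ and $X=N(1)-m$. Since $\mathbb EX=0$, we may put $a=\mathbb EX_+=\mathbb EX_-$.

Let $r>0$. By Lemma 9, the odds of $y_j^2>e^{2r}$ are at most $e^{-r}$ times the odds of $y_j^2>1$. Hence $N(e^{2r})$ is stochastically dominated by $N(1)$ under the weight $e^{-rX}$. Using $e^{-rX}\ge1-rX+r^2X_-^2/2$, we get

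$$\mathbb E(N(e^{2r})-m)_+\le\frac{\mathbb EX_+e^{-rX}}{\mathbb Ee^{-rX}}\le\min\Big\{\frac a{1+r^2a^2/2},\ \frac1{er}\Big\}.$$

The weight $e^{rX}$ gives the same bound for $\mathbb E(m-N(e^{-2r}))_+$.

The first expression in the minimum has integral $\pi/\sqrt2$ over $r>0$. So the range $0<u\le e^2$ contributes a bounded amount to the mean gap. At $u=e^2$ we have $\mathbb E(N(u)-m)_+\le1/e<1/2$, and Lemma 9 bounds the remaining contribution by $10e$. □

We now prove Theorem 1. Put $m=\lceil s+\sqrt{2\rho s\log K}+A\log K\rceil$, where $A$ is a large absolute constant. If $m\ge n$, then $D(m)=0$. Otherwise, rescale so that $\theta_m=1$, which gives $P=m$ and $V\le\rho m$.

Take $\beta=\min\{1/32,\sqrt{2\log K/(\rho m)}\}$ in (12). Then (8) yields

$$D_K(s)\ge L-s-\sqrt{2\rho m\log K}-C\log K .$$

For large $A$ we have $\sqrt m\le\sqrt s+\sqrt{(A+2)\log K}$. Together with Lemma 2, this gives

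$$D_K(s)-D(m)\ge\big(A-\sqrt{2\rho(A+2)}-C\big)\log K-C_0 .$$

The right side is nonnegative for large $A$, because $K\ge2$. □

#### 4.2.2 Proof of Theorem 2

For fixed $K$, an exponential bound cannot produce the constant $m_K$. We need the joint behavior of the variables $Z_{W_k}$. In this subsection all objects depend on $n$, and we pass to subsequences freely. Lemmas 3–5 hold for any scaling of $\Sigma$.

For orthogonal $W$, put $x=Wy$, $\Gamma=W\Sigma W^T$ and $a_j=\Gamma_{jj}$. The *excess* of $W$ is

$$\operatorname{ex}(W)=\sum_j\psi(a_j)-L=\sum_{j,i}W_{ji}^2\,B(\lambda_i,a_j),$$

where $B(\lambda,a)=\psi(a)+\psi'(a)(\lambda-a)-\psi(\lambda)\ge0$.

**Lemma 3** *If $\operatorname{ex}(W)\ge\varepsilon n$ for a fixed $\varepsilon>0$, then $Z_W/\sqrt n\to-\infty$ in probability.*

*Proof* Since $\operatorname{Var}h\le2n$, it suffices to show that $(F(x)-L)/\sqrt n\to\infty$ in probability.

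For an index set $\Pi$, let $U(\Pi)=\sum_j\mathbb E\operatorname{Var}(f(x_j)\mid x_\Pi)\in[0,n]$. By the Cauchy–Schwarz inequality, adding $i$ to $\Pi$ lowers $U$ by at least

$$\sum_j\mathbb E\operatorname{Cov}(f(x_i),f(x_j)\mid x_\Pi)^2 .$$

Adding indices greedily, we reach a set with $|\Pi|\le\sqrt n$ for which this sum is at most $\sqrt n$ for every $i$. Then $\mathbb E\operatorname{Var}(F(x)\mid x_\Pi)\le n^{7/4}$. So $F(x)$ differs from its conditional mean by $o(n)$ in probability.

Given $x_\Pi$, the vector $x$ is Gaussian with a random mean $\mu$ and a deterministic covariance $\Gamma'$. Thus

$$\mathbb E[F(x)\mid x_\Pi]=\sum_j\psi(\Gamma'_{jj})+\sum_jR(\mu_j,\Gamma'_{jj}), \tag{13}$$

where $R(u,a)=\mathbb Ef(u+\sqrt a\,\xi)-\psi(a)$. This function is continuous, nondecreasing in $|u|$, zero at $u=0$, and positive otherwise.

The matrix $\Gamma-\Gamma'$ is positive semidefinite of rank at most $\sqrt n$. By concavity and interlacing, the first sum in (13) is at least $\operatorname{tr}\psi(\Gamma')\ge L-\sqrt n$. If that sum is at least $L+\varepsilon n/2$, we are done.

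Otherwise, at least $\varepsilon n/4$ indices satisfy $\psi(a_j)-\psi(\Gamma'_{jj})\ge\varepsilon/4$. For these indices, $\Gamma'_{jj}\le\psi^{-1}(1-\varepsilon/4)$, and $\mu_j$ is centered normal with variance at least $\varepsilon/4$. Hence $\mathbb P(|\mu_j|\le\eta\sqrt\varepsilon/2)\le\eta$ for every $\eta>0$.

By Markov's inequality, with probability at least $1-2\eta$, at least half of these indices have $|\mu_j|>\eta\sqrt\varepsilon/2$. By compactness, the second sum in (13) is then at least $c(\varepsilon,\eta)n$. Since $\eta$ is arbitrary, the lemma follows. □

Next suppose that $\operatorname{ex}(W)=o(n)$. We have $B(\lambda,a)=\int|\psi''(u)|\,|\lambda-u|\,du$, taken over the interval between $\lambda$ and $a$. If $|\psi(\lambda)-\psi(a)|\ge\varepsilon$, the middle third of this interval, measured by $\psi$, contributes at least some $c(\varepsilon)>0$.

A continuous map $g$ from $[0,\infty]$ to a Hilbert space is a bounded, uniformly continuous function of $\psi$. For each such $g$, it follows that

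$$\sum_{j,i}W_{ji}^2\,\|g(\lambda_i)-g(a_j)\|^2=o(n). \tag{14}$$

In particular, $\sum_jv(a_j)=V+o(n)$. Define

$$T_W=-\sum_jt_{a_j}\big((Wz)_j\big).$$

This is a sum of independent variables, with variance $V+o(n)$.

**Lemma 4** *If $\operatorname{ex}(W)=o(n)$, then $(Z_W-T_W)_+/\sqrt n\to0$ in probability.*

*Proof* Assume that $V/n\to V_*$. We show that $Z_W-T_W$ is asymptotically independent of $T_W$. Since $T_W$ already exhausts the bound (11), the difference can have no positive part.

Put $\zeta=Wz$, so that $x=\Gamma^{1/2}\zeta$ and $h=L+\zeta^Tq(\Gamma)\zeta-\operatorname{tr}q(\Gamma)$. Fix $\delta\in(0,1)$ and let $\mathcal J=\{j:\delta\le a_j\le1/\delta\}$.

For $a\in[\delta,1/\delta]$ and all $\lambda\ge0$, we have $B(\lambda,a)\ge c(\delta)(\sqrt\lambda-\sqrt a)^2$. This follows from compactness, from $\psi''(a)<0$, and from $B(\lambda,a)/\lambda\to\psi'(a)>0$ as $\lambda\to\infty$. Therefore

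$$\sum_{j\in\mathcal J}\|(\Gamma^{1/2}-\sqrt{a_j})e_j\|_2^2=\sum_{j\in\mathcal J}\mathbb E(x_j-\sqrt{a_j}\,\zeta_j)^2=o(n). \tag{15}$$

Let $T=-\sum_{j\in\mathcal J}t_{a_j}(\zeta_j)$ and $Y=Z_W-T$. Define a vector field $\tau$ by $\tau_j=0$ for $j\notin\mathcal J$, and

$$\tau_j=-e^{\zeta_j^2/2}\int_{\zeta_j}^\infty t_{a_j}(u)e^{-u^2/2}\,du\qquad(j\in\mathcal J).$$

Each $t_a$ is even, centered, and bounded in absolute value by $2+u^2$. So $\tau_j$ is odd in $\zeta_j$, and $|\tau_j|\le C(1+|\zeta_j|)$. Also $\zeta_j\tau_j-\partial_j\tau_j=-t_{a_j}(\zeta_j)$ for $j\in\mathcal J$. Gaussian integration by parts gives

$$\mathbb E[T\,U]=\mathbb E\langle\nabla U,\tau\rangle \tag{16}$$

for locally Lipschitz $U(\zeta)$ with polynomially bounded gradient. Direct differentiation gives

$$\begin{aligned}\langle\nabla Y,\tau\rangle={}&2\zeta^T\sum_{j\in\mathcal J}\tau_j\,(q(\Gamma)-q(a_j))e_j-f'(x)^T\sum_{j\in\mathcal J}\tau_j\,(\Gamma^{1/2}-\sqrt{a_j})e_j\\&-\sum_{j\in\mathcal J}\sqrt{a_j}\,\tau_j\big(f'(x_j)-f'(\sqrt{a_j}\,\zeta_j)\big).\end{aligned}$$

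The $\tau_j$ are independent and centered. By (14) and (15), the two vector sums have mean squared norm $o(n)$. Since $|f'|\le2$, the first two terms are $o(n)$ in $L^1$.

The third term is also $o(n)$ in $L^1$, by (15) and the Cauchy–Schwarz inequality. Here we use that $f'$ is bounded and piecewise Lipschitz with two jumps, and that $\sqrt{a_j}\,\zeta_j$ has density at most $\delta^{-1/2}$.

The variable $\langle\nabla T,\tau\rangle$ is a sum of independent terms with bounded variances. By (16), its mean is $\mathbb ET^2$. Hence it equals $\mathbb ET^2+o(n)$ in $L^1$.

These two estimates hold for each fixed $\delta$, and therefore also when $\delta\to0$ slowly enough. For such a choice, $\mathbb E(T-T_W)^2=o(n)$, because $v$ vanishes at $0$ and $\infty$. Thus $\mathbb ET^2/n\to V_*$.

By (11), along a subsequence $(T,Y)/\sqrt n$ converges in law to some $(T_*,Y_*)$ in $\mathbb R\times[-\infty,\infty)$. For smooth, compactly supported $g$ on $\mathbb R^2$, equation (16) now yields

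$$\mathbb E[T_*\,g(T_*,Y_*)]=V_*\,\mathbb E\,\partial_1g(T_*,Y_*).$$

By Stein's characterization of the normal law, $T_*$ is $\mathcal N(0,V_*)$ conditionally on $Y_*$, on the event $Y_*>-\infty$. Apply (11) with $\beta=b/\sqrt n$ and use Fatou's lemma. For every $b>0$,

$$e^{b^2V_*/2}\,\mathbb Ee^{bY_*}=\mathbb Ee^{b(T_*+Y_*)}\le e^{b^2V_*/2}.$$

Letting $b\to\infty$ shows that $Y_*\le0$ almost surely. □

**Lemma 5** *If $K\ge2$ and $\log K=o(n)$, then any orthogonal $W_1,\dots,W_K$ satisfy*

$$\mathbb E\max_kZ_{W_k}\le m_K\sqrt V+o(m_K\sqrt n).$$

*Proof* We may assume that $K\to\infty$ or that $K$ is constant. In the first case, take $\beta=\sqrt{2\log K/(V+\varepsilon n)}$ in (12). This gives the bound $\sqrt{2(V+\varepsilon n)\log K}+C\varepsilon^{-1}\log K$. Let $n\to\infty$ and then $\varepsilon\to0$.

Now let $K$ be constant and $V/n\to V_*$. We may assume that each $\operatorname{ex}(W_k)/n$ converges. Call $k$ *good* if the limit is zero.

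Expand $t_a=\sum_r\gamma_r(a)\mathsf H_r$ in orthonormal Hermite polynomials. Only even $r\ge4$ occur. Take two good transforms $W,W'$, with coordinate variances $a_j,a'_l$, and put $O=WW'^T$. Then

$$\begin{aligned}\operatorname{Cov}(T_W,T_{W'})&=\sum_r\sum_{j,l}\gamma_r(a_j)\gamma_r(a'_l)\,O_{jl}^r\\&\ge-\sum_r\sum_{j,l}O_{jl}^2\big(\gamma_r(a_j)-\gamma_r(a'_l)\big)^2\\&=-\sum_r\big\|W^T\operatorname{diag}(\gamma_r(a_j))W-W'^T\operatorname{diag}(\gamma_r(a'_l))W'\big\|_F^2 .\end{aligned}$$

Compare both matrices with $\gamma_r(\Sigma)$, and apply (14) to $g(\lambda)=t_\lambda$. The last sum is then $o(n)$. So all limiting covariances of the good variables $T_{W_k}/\sqrt n$ are nonnegative.

For each $r$ and good $k$, the degree-$r$ component of $T_{W_k}/\sqrt n$ is a sum of independent terms. It is asymptotically normal by the central limit theorem. The Peccati–Tudor theorem makes any finite collection of these components jointly normal in the limit. The family $\{t_a\}$ is compact in $L^2$, so the omitted Hermite tails are uniformly small.

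Thus the good variables $T_{W_k}/\sqrt n$ converge jointly to a centered Gaussian vector $(T_k^*)$ with variances $V_*$ and nonnegative covariances. By (11), the positive parts of $Z_{W_k}/\sqrt n$ are uniformly integrable. Lemmas 3 and 4 give, for every $A>0$,

$$\limsup_n\ \mathbb E\max_kZ_{W_k}/\sqrt n\le\mathbb E\max\Big\{-A,\ \max_{k\text{ good}}T_k^*\Big\}.$$

Let $A\to\infty$ and apply Slepian's inequality. □

We turn to the matching construction.

**Lemma 6** *Fix $\varepsilon>0$, and choose $\Lambda$ so that $v\le\varepsilon/2$ on $(\Lambda,\infty)$. Suppose that $\theta_s=1$, $V\ge\varepsilon n$, $K\ge2$ and $\log K=o(n)$. Averaged over its random rotations, the union of Sect. 3 has error at most*

$$L-s-m_K\sqrt V+m_K\sqrt{\varepsilon n}+o(m_K\sqrt n).$$

*Proof* Constants may depend on $\varepsilon$ and $\Lambda$. Given $y$, the restrictions $(W_ky)_I$ to the groups $I$ are distributed as $\|y_I\|_2\,u_{k,I}$, with independent uniform unit vectors $u_{k,I}$.

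First replace the variances in each group by their average $\bar\lambda_I$, keeping $z$ and the $u_{k,I}$ fixed. The function $\sigma_s$ is 1-Lipschitz in the $\ell_1$ norm of the squared coordinates. So each of the $K$ errors changes by at most

$$\sum_I\Big|\sum_{j\in I}(\lambda_j-\bar\lambda_I)z_j^2\Big|.$$

The inner sums are centered, and the mean of this expression is at most $Cn^{-1/3}\sum_I\sqrt{|I|}=O(n^{1/3})$. By Taylor's formula, $L$ and $P$ change by $O(n^{1/3})$. By uniform continuity, $V$ changes by $o(n)$.

We may therefore assume that the variances are constant on groups and that $P=s+O(n^{1/3})$. The contribution $V'$ of the grouped coordinates to $V$ is at least $V-\varepsilon n/2$, and so has order $n$.

Write $u_{k,I}=\xi_I^k/\|\xi^k_I\|_2$, with independent standard Gaussian vectors $\xi^k$, and call the resulting transformed signals $y^k$. Each $y^k$ has the same law as $y$. Put

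$$\hat c_{k,I}=\frac{\sum_{j\in I}(\xi_j^k)^2\,\mathbf 1\{\bar\lambda_I(\xi_j^k)^2\le1\}}{\|\xi^k_I\|_2^2}.$$

The function $r\mapsto F(\sqrt{r\bar\lambda_I}\,\xi_I^k)$ is concave. Bounding it by its tangent at $r=1$ and using (3), we get

$$F(y^k)\le H+T_k+E_k. \tag{17}$$

Here $H$ depends only on $y$ and has mean $L$, while

$$T_k=\sum_I\sum_{j\in I}t_{\bar\lambda_I}(\xi_j^k),\qquad E_k=\sum_I\bar\lambda_I\big(\hat c_{k,I}-\psi'(\bar\lambda_I)\big)\big(\|z_I\|_2^2-\|\xi^k_I\|_2^2\big).$$

*The main term.* The $T_k$ are independent, identically distributed and centered, with variance $V'$. We claim that

$$\mathbb E\min_kT_k\le-m_K\sqrt{V'}+o(m_K\sqrt n).$$

For constant $K$, this follows from the central limit theorem and the bounded second moments of $T_k/\sqrt n$. If $K\to\infty$, Lemma 8 gives, for each fixed real $b$,

$$\log\mathbb E\exp\big(b\sqrt{\log K/V'}\;T_1\big)=(b^2/2+o(1))\log K .$$

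By the Gärtner–Ellis theorem, $\mathbb P(T_1\le-\alpha\sqrt{2V'\log K})=K^{-\alpha^2+o(1)}$ for fixed $\alpha\in(0,1)$. So the minimum is below this level with probability tending to one. On the complementary event, bound the minimum by $T_1$, which contributes at most $\sqrt{V'}$. Letting $\alpha\to1$ proves the claim.

*The terms $E_k$.* Bernstein's inequality shows that each of the events

$$|\hat c_{k,I}-\psi'(\bar\lambda_I)|>u/\sqrt{|I|},\qquad\big|\|z_I\|_2^2-\|\xi_I^k\|_2^2\big|>u\sqrt{|I|}+u^2$$

has probability at most $2e^{-cu^2}$. For the first event, apply it to the variables $\xi^2(\mathbf 1\{\bar\lambda_I\xi^2\le1\}-\psi'(\bar\lambda_I)\mp w)$, where $w=u/\sqrt{|I|}\le1$. These have mean $\mp w$ and are bounded by $2\xi^2$ in absolute value.

Also $|\hat c_{k,I}-\psi'(\bar\lambda_I)|\le1$. Thus each summand of $E_k$ exceeds $2\Lambda u^2$ with probability at most $4e^{-cu^2}$. For fixed $k$, the summands are independent. An exponential moment bound gives

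$$\mathbb E\max_kE_k\le C(n^{1/3}+\log K)=o(m_K\sqrt n).$$

*The gaps.* Fix $\gamma\in(0,1)$ and write $N_k=N_{y^k}$. By monotonicity,

$$\operatorname{gap}_s(y^k)\le\gamma|N_k(1)-s|+n\mathbf 1\{N_k(1-\gamma)<s\}+\int_{1+\gamma}^\infty(N_k(u)-s)_+\,du .$$

Since $V'$ has order $n$, at least $cn$ variances lie in a fixed compact subinterval of $(0,\infty)$. Hence $\mathbb EN_k(1-\gamma)\ge s+c(\gamma)n$ and $\mathbb EN_k(1+\gamma)\le s-c(\gamma)n$ for large $n$.

By Hoeffding's inequality and Lemma 9, the last two terms have exponentially small means. They remain negligible after summing over $k$. Hoeffding's lemma also gives $\mathbb E\max_k|N_k(1)-s|\le Cm_K\sqrt n$. Letting $\gamma\to0$, we obtain $\mathbb E\max_k\operatorname{gap}_s(y^k)=o(m_K\sqrt n)$.

The lemma follows from these three estimates, (2), (17), and $\sqrt{V'}\ge\sqrt V-\sqrt{\varepsilon n}$. □

We can now finish the proof of Theorem 2. Rescale so that $\theta_s=1$. If $V\ge\varepsilon n$, some realization of the random union satisfies the bound of Lemma 6. If $V<\varepsilon n$, the KLT alone satisfies that bound, by Lemma 2. Combining this with (8) and Lemma 5, and letting $\varepsilon\to0$, gives

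$$D_K(s)=L-s-m_K\sqrt{V_s}+o(m_K\sqrt n).$$

Lemma 2 now gives (6). Since $D(s+\Delta)\ge L-s-\Delta$ by (2), we also obtain the lower bound in (7).

For the upper bound, put $m=s+\lceil m_K(\sqrt{V_s}+\varepsilon\sqrt n)\rceil$. We may assume that $m<n$. By monotonicity,

$$\sum_j|p(\lambda_j/\theta_m)-p(\lambda_j/\theta_s)|=m-s=o(n).$$

Because $v$ is a uniformly continuous function of $p$, this implies $V_m=V_s+o(n)$. Rescale so that $\theta_m=1$. For large $n$, inequality (8) and Lemmas 5 and 2 give

$$D_K(s)\ge L-s-m_K\sqrt{V_m}-o(m_K\sqrt n)\ge L-m+C_0\ge D(m).$$

As $\varepsilon$ is arbitrary, (7) follows. □

#### 4.2.3 Proofs of Corollaries 1 and 2

Theorem 1 gives the upper bounds in Corollary 1. For the lower bounds, fix $\lambda>0$ and take $\Sigma=I$ with $n=\lceil s/p(\lambda)\rceil$. Then $V_s/s\to v(\lambda)/p(\lambda)$ as $s\to\infty$. Since $\lambda$ is arbitrary, Theorem 2 shows that

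$$\liminf\frac{\Delta_K^*(s)}{m_K\sqrt s}\ge\sqrt\rho\qquad\text{whenever }\log K=o(s).$$

This proves the asymptotic statement. It also yields a constant $c>0$ such that $\Delta_K^*(s)\ge c\sqrt{s\log K}$ whenever $2\le K\le e^{cs}$.

If $\log K\ge20s$, take $\Sigma=I$ and $n=\lfloor\log K/\log5\rfloor$. The unit sphere has a $1/2$-net with at most $5^n\le K$ points. Make each point the first row of a transform. Then $D_K(s)\le n/4$. On the other hand, $D(m)\ge n\psi(1)-m\ge n/2-m$. Hence $\Delta_K^*(s)\ge n/4-s\ge c\log K$.

In the range $cs\le\log K\le20s$, monotonicity in $K$ gives the required bound when $s$ is large. Only finitely many pairs $(s,K)$ remain. For these, $\Delta^*_K(s)\ge1$, since two generic bases strictly improve on one for white noise in dimension $s+1$.

For Corollary 2, condition on the class and the scalar, and apply Theorem 1. Choosing the best of the $M$ KLTs is at least as good as choosing the KLT of the true class. □

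#### 4.2.4 Proof of Theorem 3

Put $m=s+\Delta$. If $m\ge n$, then $J_1(m)=0$, so assume that $m<n$.

For nonsingular $W$, let $D^W(m)$ be the KLT error for the covariance $W\Sigma W^T$. This is the error of the single transform $UW$, where $U$ is an orthogonal matrix diagonalizing that covariance. Since $Q(UW)=Q(W)$,

$$D^W(m)+\nu(Q(W)-Q_0)\operatorname{tr}\Sigma\ge J_1(m). \tag{18}$$

We claim that $\sigma_s(Wy)\ge D^W(m)$ with probability at least $1-e^{-r}$. The claim is invariant under scaling, so assume that the covariance of $Wy$ has $\theta_m=1$. Define $L$ using its eigenvalues.

Since $0\le f\le1$, Proposition 1 and Hoeffding's lemma give

$$\mathbb P(F(Wy)<L-u)\le e^{-\beta u+\beta^2n/8}\qquad(0<\beta\le1/32).$$

With $\beta=\min\{\sqrt{8r/n},1/32\}$ and $u=\sqrt{nr/2}+32r$, the right side is at most $e^{-r}$. Outside this event, (2) and Lemma 2 give

$$\sigma_s(Wy)\ge L-s-u\ge L-m+C_0\ge D^W(m).$$

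Thus, with probability at least $1-\eta$, the claim holds for all $K$ transforms at once. Put $X=\|y\|_2^2/\operatorname{tr}\Sigma$. On that event, (18) shows that the minimum in (P2) is at least $\min(1,X)J_1(m)$. Elsewhere it is nonnegative. Finally,

$$\mathbb E(1-X)_+=\tfrac12\mathbb E|X-1|\le\frac{\|\Sigma\|_F}{\sqrt2\operatorname{tr}\Sigma}.$$

Taking expectations proves the theorem. □

## 5 Conclusions

For centered Gaussian data, the worst-case value of $K$ orthonormal transforms is of order $\sqrt{s\log K}+\log K$ coefficients. In high dimension, when $V_s$ has order $n$ and $\log K=o(n)$, no learning algorithm improves to leading order on random rotations within groups of KLT coefficients. If an orthonormal union beats the true class-wise KLTs by more than (5) in expected error, the classes cannot follow the Gaussian model of Corollary 2.

Our results do not give the sharp worst-case constant when $\log K$ is at least of order $s$, or when $K$ is fixed and $n/s$ is unbounded. They also leave open the exact gain for the regularized problem (P2).

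## Appendix: Useful Lemmas

Besides standard concentration and limit theorems, we use the following results.

* **Anderson (1955).** If $g$ is a centered Gaussian vector and $\mathcal C$ is symmetric and convex, then $\mathbb P(g+ub\in\mathcal C)$ is nonincreasing in $|u|$ for every vector $b$.
* **Slepian (1962).** If $K$ centered, jointly Gaussian variables have a common variance $V_*$ and nonnegative covariances, their expected maximum is at most $m_K\sqrt{V_*}$.
* **Peccati and Tudor (2005)**; see Nourdin and Peccati (2012, Theorem 6.2.3). Consider random vectors of fixed length, each coordinate of which lies in a Wiener chaos of fixed order. If their covariance matrices converge and each coordinate converges in law to a possibly degenerate normal variable, then the vectors converge to a Gaussian vector with the limiting covariance.

**Lemma 7** *Let $0<\beta\le1/32$, $\Phi(\lambda)=\mathbb Ee^{-\beta f(\sqrt\lambda\,\xi)}$ and $\omega=\Phi^{-2}$. Then $\omega$ is increasing and concave, with $\omega(0)=1$ and $\omega'(0)=2\beta$. For $a>0$, put $d=(\omega(a)-1)/a$ and $\eta=(d-\omega'(a))/\omega(a)$. Then*

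$$\frac{1+d\lambda}{\omega(\lambda)}\ge1+\eta(\lambda-a)\qquad\text{for all }\lambda\ge0 .$$

*Proof* Put $S_0=\psi'$, $S=\omega'/(2\beta)$ and $A=(1+2\beta\lambda)^{1/2}\Phi$. We use the identities

$$G'(u)=(2\pi)^{-1/2}u^{1/2}e^{-u/2},\qquad\mathbb P(\xi^2\le u)=G(u)+2G'(u).$$

A Gaussian change of variables gives $A=\mathbb P(\xi^2\le1/\lambda+2\beta)+e^{-\beta}(1+2\beta\lambda)^{1/2}p(\lambda)$. Differentiation then gives

$$S=\frac{G(1/\lambda+2\beta)}{A^3},\qquad A'=\frac{\beta e^{-\beta}(1-S_0)}{(1+2\beta\lambda)^{1/2}},\qquad A(0)=1. \tag{19}$$

So $S$ is positive and decreases from 1, which proves the first assertions. We need three further facts.

First, (19) gives $A-1\le\beta\lambda(1-S_0)$ and $S\ge S_0(1-3(A-1))$. Since $\lambda S_0\le1$,

$$1-S\le(1+3\beta)(1-S_0). \tag{20}$$

Second, $G(u)/u^{3/2}$ is decreasing. Therefore $k_0=-S_0'/S_0$ is at most $3/(2\lambda)$, and $G(1/\lambda+2\beta)\le(1+2\beta\lambda)^{3/2}S_0$. Using (19) and $\Phi\le1$, we obtain

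$$-\frac{S'}S\ge e^{-\beta}\,\frac{k_0+3\beta(1-S_0)}{1+2\beta\lambda}\ge\frac34k_0. \tag{21}$$

For $\lambda\le2$, the last step holds because $e^{-\beta}/(1+4\beta)\ge3/4$. For $\lambda\ge2$, we have $S_0\le G(1/2)<1/5$, so $3(1-S_0)\ge\frac85\lambda k_0$. The middle expression is then at least $\frac45e^{-\beta}k_0\ge\frac34k_0$.

Third, $S_0^{-2/3}$ is convex. To see this, let $M(\alpha)=\int_0^1r^{1/2}e^{-\alpha r}dr$. Then $S_0^{-2/3}$ is a constant multiple of $\lambda M(1/(2\lambda))^{-2/3}$. The perspective of a convex function is convex, so it suffices to treat $M^{-2/3}$.

Let $\mu_1,\mu_2$ be the first two moments of the density $r^{1/2}e^{-\alpha r}/M$ on $[0,1]$. Convexity of $M^{-2/3}$ is equivalent to $\mu_2\le\frac53\mu_1^2$. Integration by parts gives

$$\tfrac32-\alpha\mu_1=\tfrac52\mu_1-\alpha\mu_2=e^{-\alpha}/M .$$

Hence $\alpha(\mu_2-\frac53\mu_1^2)=(\frac53\mu_1-1)e^{-\alpha}/M$. This is nonpositive, because $\mu_1\le3/5$ for $\alpha\ge0$.

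Now put $x=\lambda-a$ and $\kappa=(1-S_0(a)^{2/3})/a$. The chord of $(S_0(\lambda)/S_0(a))^{-2/3}$ through $0$ and $a$ is $1+\kappa x$. By convexity and (21),

$$S(\lambda)/S(a)\le(S_0(\lambda)/S_0(a))^{3/4}\le(1+\kappa x)^{-9/8}\qquad(x\ge0).$$

Both inequalities reverse for $x\le0$. In either case, integration from $a$ to $\lambda$ gives

$$\omega(\lambda)-\omega(a)\le\frac{8\omega'(a)}\kappa\big(1-(1+\kappa x)^{-1/8}\big)\le\frac{\omega'(a)\,x}{1+\kappa x/8}. \tag{22}$$

It remains to compare $\eta\ge0$ with $\kappa/8$. Since $S(u)-S(a)\le S(u)(1-S(a))$,

$$a\eta=\frac{2\beta}{\omega(a)}\int_0^a(S(u)-S(a))\,du\le(1-S(a))\Big(1-\frac1{\omega(a)}\Big).$$

By (20) and $\omega\le e^{2\beta}$, it follows that

$$a\eta\le2\beta(1+3\beta)(1-S_0(a))\le\tfrac1{12}(1-S_0(a))\le a\kappa/8 .$$

So (22) remains true with $\eta$ in place of $\kappa/8$. Rearranging gives $\omega(\lambda)(1+\eta x)\le\omega(a)+dx=1+d\lambda$. □

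**Lemma 8** *For $\lambda>0$ and integers $r\ge1$, we have $\mathbb E|t_\lambda(\xi)|^r\le16^r\,r!\,p(\lambda)$. Consequently, uniformly in $\lambda$ and $|\beta|\le1/32$,*

$$\log\mathbb Ee^{\beta t_\lambda(\xi)}=\beta^2v(\lambda)/2+O(|\beta|^3p(\lambda)).$$

*Proof* Write $p=p(\lambda)$, and recall that $\mathbb E\xi^{2r}\le2^rr!$. If $\lambda\ge1$, use $|t_\lambda|\le2+\xi^2$ and $p>1/4$.

If $\lambda<1$, then $\mathbb P(\lambda\xi^2>1+u)\le p\,e^{-u/2}$ for $u\ge0$. This holds because $e^{w/2}$ times the $\chi_1^2$ density at $w$ is decreasing. Thus

$$\lambda(1-\psi'(\lambda))=\mathbb E[\lambda\xi^2;\lambda\xi^2>1]\le3p,\qquad\mathbb E(\lambda\xi^2-1)_+^r\le2^rr!\,p .$$

The variable $t_\lambda(\xi)$ is the centered version of $\lambda(1-\psi'(\lambda))\xi^2-(\lambda\xi^2-1)_+$. Minkowski's inequality gives the moment bound. Expanding the exponential gives the second assertion. □

**Lemma 9** *Let $\bar\Phi(u)=\mathbb P(|\xi|>u)$. For $b\ge1$ and $u>0$,*

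$$\bar\Phi(bu)\le\bar\Phi(u)^b,\qquad\frac{\bar\Phi(bu)}{1-\bar\Phi(bu)}\le\frac1b\,\frac{\bar\Phi(u)}{1-\bar\Phi(u)}.$$

*Moreover, if $y$ has independent centered Gaussian coordinates and $\mathbb P(N_y(u_0)>m)\le1/2$ for some $u_0>0$, then*

$$\int_{u_0}^\infty\mathbb E(N_y(u)-m)_+\,du\le10u_0\,\mathbb E(N_y(u_0)-m)_+ .$$

*Proof* The first inequality holds because $\bar\Phi$ is log-concave and $\bar\Phi(0)=1$. The second follows from $w^b-1\ge b(w-1)$ for $w\ge1$.

Now let $b\ge1$ be an integer and $u\ge b^2u_0$. By the first inequality, $N_y(u)$ is stochastically dominated by the size of the intersection of $b$ independent copies of $\{j:y_j^2>u_0\}$. It is therefore dominated by the minimum of $b$ independent copies of $N_y(u_0)$. Hence

$$\mathbb E(N_y(u)-m)_+\le2^{1-b}\,\mathbb E(N_y(u_0)-m)_+ .$$

Integrate over $b^2u_0\le u<(b+1)^2u_0$, and use $\sum_{b\ge1}(2b+1)2^{1-b}=10$. □
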